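# An undecidable null hypothesis of relative dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized test of relative dependence takes as its null hypothesis that a weighted sum of Hilbert-Schmidt Independence Criterion (HSIC) values is at most zero. We ask for which weights this hypothesis can be false, when the variables are categorical and carry the usual indicator kernel. For two variables the answer is given by five inequalities, four of which fail for general kernels. For a sufficiently large but fixed number of variables, we prove that no algorithm answers the question. More precisely, every recursively enumerable set is the set of integers $a$ for which a null hypothesis with weights $v^{(0)}+av^{(1)}+a^2v^{(2)}$ can fail. It follows that, when the null can fail, no computable function of the weights bounds the sample size at which some valid test has appreciable power against some alternative.

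## 1 Introduction

Measures of dependence are often compared with one another. Among the most widely used is HSIC (Gretton et al., 2005), which has an unbiased estimator computable in quadratic time (Song et al., 2012). Bounliphone et al. (2015) use it to test which of two targets depends more strongly on a source. In their Section 4 they extend the test to $n$ variables and the null hypothesis

$$\mathcal H_0:\quad \sum_{i,j=1}^n v_{ij}\,\mathrm{HSIC}(X_i,X_j)\le 0, \tag{1}$$

where the user chooses the weights.

For some weights, however, there is nothing to test. The Cauchy–Schwarz inequality, for instance, makes $2\,\mathrm{HSIC}(X,Y)\le \mathrm{HSIC}(X,X)+\mathrm{HSIC}(Y,Y)$ true of every distribution. Before collecting data, one would like to know whether (1) is a hypothesis or a theorem.

We study this question for categorical variables with the linear kernel on category indicators, which Bounliphone et al. use for tumor location. We answer it completely for two variables, and prove that it is undecidable for a fixed larger number. Two obstacles must be overcome. HSIC sees only centered kernels, and (1) has neither side conditions nor a constant term with which to fix a scale. We show that weighted sums of HSIC values can nevertheless force a uniform variable to be present, and can then use it to undo the centering.

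We know of no earlier work on this question. The closest result is that of Hatami and Norine (2011), who prove that linear inequalities between graph homomorphism densities are undecidable. We borrow their idea of encoding the unknowns of a Diophantine equation as the numbers of parts of balanced partitions. They allow graphs of any size, and a related theorem of Debus and Schabert (2026) allows arbitrary polynomials in power sums. Our inequalities are linear and homogeneous in one fixed list of statistics, each a quartic function of a two-way table. For Shannon entropy, undecidability is known for conditional inequalities (Li, 2023) and has recently been announced for unconditional ones (arXiv:2612.24918); there, joint entropies of arbitrary subsets are available.

When kernels may be chosen freely, an HSIC matrix is a Gram matrix of positive operators. Such matrices are tied to quantum correlations (Laurent and Piovesan, 2015), for which undecidability is also known (Ji et al., 2020; Fu et al., 2021). Those results do not cover categorical variables, which obey further inequalities (Theorem 2) and whose extremal values can be approximated by an algorithm (Proposition 1).

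## 2 Definitions and description of categorical HSIC

**Definition 1** (Gretton et al., 2005, for the kernel $\mathbf 1\{x=x'\}$). For random variables with finitely many values,

$$H(X,Y):=\mathrm{HSIC}(X,Y)=\sum_{x,y}\big(\Pr(X=x,Y=y)-\Pr(X=x)\Pr(Y=y)\big)^2 .$$

A *form* is a rational linear combination of the values $H(X_i,X_j)$.

**Problem 1.** Given a form, decide whether it is positive for some categorical variables $X_1,\dots,X_n$, with any finite numbers of categories.

As in (1), the terms with $i=j$ are included. Without them the answer is yes exactly when some $v_{ij}+v_{ji}$ is positive.

We work on an atomless probability space $\Omega$. For a bounded symmetric function $h$ on $\Omega^2$, define its degree and its centered version by

$$d_h(\omega)=\mathbb E_{\omega'}h(\omega,\omega'),\qquad h^\circ(\omega,\omega')=h(\omega,\omega')-d_h(\omega)-d_h(\omega')+\mathbb Eh .$$

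Inner products and unmarked norms are those of $L^2$. For four independent points, which we call a *rectangle*, put

$$\square h=h(\omega_1,\omega_3)-h(\omega_1,\omega_4)-h(\omega_2,\omega_3)+h(\omega_2,\omega_4).$$

Expanding gives two standard identities (for the second, cf. Bergsma and Dassios, 2014):

$$\langle h^\circ,h'^\circ\rangle=\langle h,h'\rangle-R(h,h'),\qquad R(h,h'):=2\operatorname{Cov}(d_h,d_{h'})+\mathbb Eh\,\mathbb Eh', \tag{2}$$

$$\langle h^\circ,h'^\circ\rangle=\tfrac14\,\mathbb E[\square h\,\square h']. \tag{3}$$

We write $R(h)=R(h,h)$, so that $(\mathbb Eh)^2\le R(h)\le2\|d_h\|^2$. Changing bounded kernels by $\varepsilon$ in $L^1$ changes all these inner products by $O(\varepsilon)$. We use this fact throughout.

It is convenient to allow *partial partitions*. A partial partition $X$ is a finite, possibly empty, family of disjoint events, called classes. Put

$$k_X=\sum_{A\in X}\mathbf 1_A\otimes\mathbf 1_A,\qquad K_X=k_X^\circ,\qquad H(X,Y)=\langle K_X,K_Y\rangle=\sum_{A\in X,\,B\in Y}\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)^2 .$$

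This agrees with Definition 1 when the classes cover $\Omega$. Splitting the uncovered set into many small classes changes $k_X$ arbitrarily little in $L^1$. Hence Problem 1 has the same answer for partial partitions, and we call these variables too.

Our only external input is the following.

**Theorem 1** (Davis–Putnam–Robinson–Matiyasevich; see Davis, 1973). *For every recursively enumerable set $\mathcal S$ of positive integers there is an integer polynomial $p(\nu_1,\dots,\nu_r)$ such that $a\in\mathcal S$ if and only if $p$ has a zero in positive integers with $\nu_1=a$.*

## 3 The inequalities for two variables

The categorical case is special because $\square k_X$ is an integer between $-2$ and $2$. By (3), any quadratic form that is nonnegative on such integers yields an HSIC inequality, much as for hypermetric inequalities (Deza and Laurent, 1997).

**Theorem 2.** *A homogeneous linear inequality in $H(X,X)$, $H(X,Y)$, $H(Y,Y)$ holds for all categorical $X,Y$ if and only if it is a nonnegative combination of*

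$$0\le H(X,Y),\qquad H(X,Y)\le2H(X,X),\qquad 3H(X,Y)\le H(X,X)+2H(Y,Y),$$

*and the last two with $X$ and $Y$ exchanged.*

*Proof.* For integers $x,y\in[-2,2]$ we have $x(2x-y)\ge0$ and $(x-y)(x-2y)\ge0$. Together with (3) and $H\ge0$, this proves the five inequalities.

Fix an event $A$ of probability $1/2$. The variables $\emptyset$, $\{A\}$ and $\{A,A^c\}$ have centered kernels $0$, $K_{\{A\}}$ and $2K_{\{A\}}$. Up to scale, we can therefore realize the vectors $(x^2,xy,y^2)$ for $(x,y)=(1,0),(2,1),(1,1),(1,2),(0,1)$. These span a pentagonal cone. Each of the five inequalities is tight on two consecutive rays, so they are its facets. Farkas' lemma completes the proof. ∎

With Gaussian kernels, rescaling a two-valued variable makes $K_X$ any positive multiple of $K_Y$, so only the first inequality survives.

## 4 Generalizing to many variables

**Theorem 3.** *Let $\mathcal S$ be a recursively enumerable set of positive integers. There are $n$ and integer $n\times n$ matrices $v^{(0)},v^{(1)},v^{(2)}$ such that, for every positive integer $a$, hypothesis (1) with weights*

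$$v(a)=v^{(0)}+av^{(1)}+a^2v^{(2)}$$

*fails for some categorical variables if and only if $a\in\mathcal S$. In particular, Problem 1 is undecidable for every sufficiently large fixed $n$.*

**Remark 1.** For undecidable $\mathcal S$, the real numbers $a$ for which (1) always holds do not form a finite union of intervals. Thus the valid inequalities do not form a semialgebraic cone, and Theorem 2 has no analogue for large $n$.

The proof builds a sequence of nonnegative forms $\Pi_0\le\Pi_1\le\cdots\le\Pi_5$. Each vanishes on the intended configurations and bounds the error in an arbitrary one. The errors in later forms must be linear in the earlier ones, so that a large multiple of an earlier form can absorb them.

Throughout, $N=2^{30}$. The constants $C,c>0$ and those in $O(\cdot)$ may depend on $N$, on the number of variables and on $p$. They never depend on the distribution or on $a$.

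### 4.1 Forcing a uniform variable

Introduce variables $S_i,T_i$ for $1\le i<4N$, and two more, $Z_N$ and $Z_{4N}$. Put

$$\Pi_0=\sum_i\|K_{S_i}-2K_{T_i}\|^2+\sum_{i\ne j}H(S_i,S_j)+\sum_{L\in\{N,4N\}}\Big\|2\sum_{i<L}K_{S_i}-LK_{Z_L}\Big\|^2,$$

$$\Gamma=\frac2N\sum_{N\le i<4N}K_{S_i}.$$

A *grid* is a partition of $\Omega$ into $N$ cells, each divided into four subcells. Its kernel $g$ equals $3$ on pairs in the same subcell, $-1$ on other pairs in the same cell, and $0$ elsewhere.

Suppose all subcells are equally likely. Label them by $\mathbb F_2^{32}$, with the first 30 coordinates giving the cell. Let $s_i$ be the nontrivial characters, those with $i<N$ depending only on the cell. Let $S_i$ be the partition by the value of $s_i$, let $T_i$ have the single class $\{s_i=1\}$, and let $Z_N$ and $Z_{4N}$ be the cells and subcells. Orthogonality of characters gives

$$\Pi_0=0,\qquad \Gamma=g. \tag{4}$$

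The following lemma is a stable converse. It rests on the classical link between pairwise independence and Hadamard matrices (Lancaster, 1965). Its first step is the rectangle test familiar from property testing (e.g. Dinur and Golubev, 2019).

**Lemma 1.** *For any choice of the variables there is a grid, whose subcells have probability $\frac1{4N}+O(\sqrt{\Pi_0})$ and at most $\frac1{2N}$, such that either*

*(A) $\|\Gamma\|^2=O(\Pi_0)$, or*

*(B) $\|\Gamma-g^\circ\|_1=O(\Pi_0)$.*

*Proof.* Whenever (A) holds, any grid with equally likely subcells will do.

*Step 1: reduction to signs.* Fix $i$, and put $\eta=\|K_{S_i}-2K_{T_i}\|^2$ and $\sigma=2k_{S_i}-1$. By (3), $\square k_{S_i}$ is odd with probability at most $4\eta$. When it is even, the four values of $\sigma$ on the rectangle have product $1$. Fixing suitable $\omega_2,\omega_4$ gives $\pm1$-valued functions $\phi,\psi$ with $\sigma=\phi\otimes\psi$ outside probability $4\eta$.

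Since $\sigma$ is symmetric, $(\phi\psi)(\omega)=(\phi\psi)(\omega')$ outside probability $8\eta$. Hence $\phi\psi$ is constant outside probability $8\eta$, and

$$\|K_{S_i}\mp\tfrac12(\phi\otimes\phi)^\circ\|_1=O(\eta)$$

for one choice of sign. If $K_{S_i}$ is close to $\frac12(\phi\otimes\phi)^\circ$, put $s_i=\phi$. Otherwise

$$0\le\langle K_{S_i},\phi\otimes\phi\rangle=-\tfrac12\operatorname{Var}(\phi)^2+O(\eta),$$

so $\|(\phi\otimes\phi)^\circ\|_1=\operatorname{Var}(\phi)^2=O(\eta)$, and we put $s_i=1$. In both cases

$$\|K_{S_i}-\tfrac12(s_i\otimes s_i)^\circ\|_1=O(\Pi_0). \tag{5}$$

Write $s^L=(s_i)_{i<L}$ and $s=s^{4N}$. Substituting (5) into $\Pi_0$ gives $\sum_{i\ne j}\operatorname{Cov}(s_i,s_j)^2=O(\Pi_0)$. By (3), it also shows that the equality of integers

$$\big(s^L(\omega_1)-s^L(\omega_2)\big)\cdot\big(s^L(\omega_3)-s^L(\omega_4)\big)=L\,\square k_{Z_L} \tag{6}$$

fails with probability $O(\Pi_0)$, for $L=N,4N$.

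Let $\pi$ be the law of $s$. Let $\Phi(\pi)$ be $\sum_{i\ne j}\operatorname{Cov}(s_i,s_j)^2$ plus the two probabilities that the left side of (6) lies outside $\{0,\pm L,\pm2L\}$. Then $\Phi$ is continuous on a fixed finite-dimensional simplex, and $\Phi(\pi)=O(\Pi_0)$.

*Step 2: the zeros of $\Phi$.* Suppose $\Phi(\pi)=0$ and $s^L$ is not constant. For points $o,u,u'$ in its support,

$$(u-o)\cdot(u'-o)\in\{0,L,2L\}.$$

Taking $u=u'$ shows that distinct points have Hamming distance $L/4$ or $L/2$. The general case shows that every triangle has even perimeter in units of $L/4$. The support therefore splits into two groups, with distance $L/2$ within a group and $L/4$ across.

Suppose both groups are nonempty, with sizes $b\ge b'$. The points of the first differ from a fixed point of the second on disjoint sets of $L/4\ge2$ coordinates. So at least $2b\ge b+b'$ coordinates are nonconstant. But a space of $b+b'$ points carries at most $b+b'-1$ uncorrelated nonconstant functions. Hence there is one group, and on the support

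$$1+u\cdot u'=L\,\mathbf 1\{u=u'\}. \tag{7}$$

Let $\mu_i=\mathbb Es_i$. Multiply (7) by $\Pr(s^L=u')(u'_i-\mu_i)$ and sum over $u'$. This gives $(1-\mu_i^2)u_i=L\Pr(s^L=u)(u_i-\mu_i)$. For each nonconstant coordinate it follows that

$$L\Pr(s^L=u)=1+\mu_iu_i .$$

There are at least two such coordinates, and they are uncorrelated, so their means vanish. Thus $s^L$ is uniform on $L$ points, and the vectors $(1,u)$ are the rows of a Hadamard matrix. In particular no coordinate is constant.

Apply this with $L=4N$ and then with $L=N$. Every zero of $\Phi$ is either a point mass or a *Hadamard law*, meaning that $s^L$ is uniform on $L$ points satisfying (7) for both values of $L$. There are finitely many zeros. Fix small neighborhoods of them. Outside these, $\Phi\ge c$, so $\Pi_0$ is bounded below and (A) holds.

*Step 3: near a point mass at $o$.* Put $\varepsilon=1-\pi(o)$. By (5), $\|\Gamma\|^2=O(\varepsilon^2+\Pi_0)$. Some $u\ne o$ has $\pi(u)\ge c\varepsilon$.

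If $u$ differs from $o$ in one coordinate, a rectangle with values $(u,o,u,o)$ makes the left side of (6) equal to $4$ for $L=4N$. If it differs in at least two, their covariance has absolute value at least $4(\pi(u)-\varepsilon^2)$. Either way $\Phi\ge c\varepsilon^2$, and (A) holds.

*Step 4: near a Hadamard law.* Put $L=4N$ and $k=k_{Z_L}$. Let $u^1,\dots,u^L$ be the support of the Hadamard law, and let $u^0$ be any other sign vector. Draw independent points $\omega_0,\dots,\omega_L,\omega'_1,\dots,\omega'_L$. With probability at least $c\,\pi(u^0)$, every point with subscript $\ell$ has $s=u^\ell$. We claim that (6) then fails on some rectangle among these points.

Suppose it does not. The rectangles $(\omega_\ell,\omega_j,\omega'_\ell,\omega'_j)$ with distinct $\ell,j\ge1$ have $\square k=2$. This forces $k(\omega_\ell,\omega_j')=\mathbf 1\{\ell=j\}$. The points $\omega'_\ell$ therefore lie in different classes, and the vector $\kappa_\ell=k(\omega_0,\omega'_\ell)$ has at most one nonzero entry.

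Expand $(1,u^0)=\sum_{\ell\ge1}\gamma_\ell(1,u^\ell)$, so that $\sum\gamma_\ell=\sum\gamma_\ell^2=1$. The rectangles $(\omega_0,\omega_1,\omega'_\ell,\omega'_j)$ show that $\gamma-\kappa$ is a constant vector. If $\kappa\ne0$, then $\gamma=\kappa$ and $u^0$ is one of the $u^\ell$. If $\kappa=0$, then $\sum\gamma_\ell^2=1/L$. Both are contradictions, which proves the claim.

A union bound now gives $\pi(u^0)=O(\Pi_0)$. Redefine $s$ to be $u^1$ wherever it is not one of $u^1,\dots,u^L$. This preserves (5) and the bound on the covariances.

Write $\pi(u^\ell)=1/L+e_\ell$, and let $U$ be the Hadamard matrix. The second moment matrix of $(1,s)$ is $I+U^\top\operatorname{diag}(e)U$. Its second summand has zero diagonal and squared Frobenius norm $L^2|e|^2$. The first row and column of that summand each have squared norm $\sum\mu_i^2=L|e|^2$. For small $e$ we obtain

$$\Big(\sum_{i\ne j}\operatorname{Cov}(s_i,s_j)^2\Big)^{1/2}\ge\sqrt{L(L-2)}\,|e|-L|e|^2\ge|e| .$$

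Hence $|e|=O(\sqrt{\Pi_0})$. The level sets of $s^N$ and $s$ form the required grid. By (7), $g=\frac1N\sum_{N\le i<4N}s_i\otimes s_i$, so (5) gives (B). ∎

### 4.2 Removing the centering

We say that a variable *respects* a grid if each of its classes lies in one cell. If in addition every class is spread equally over the four subcells, then $k_Xg$ has degree zero and centering leaves it unchanged. We now force this situation.

Give each of $X_1,\dots,X_m$ a companion $W_i$, and put

$$F_i=4K_{W_i}-K_{X_i},\qquad \Lambda_i=\langle F_i,F_i-\Gamma\rangle+50\langle K_{X_i},\Gamma\rangle,\qquad \Pi_1=\Pi_0+\sum_i(\Lambda_i+M_1\Pi_0).$$

**Lemma 2.** *For a large enough integer $M_1$ we always have $\Pi_1\ge\Pi_0$, and there are variables $\hat X_i$ respecting the grid of Lemma 1 whose kernels $\hat k_i$ satisfy*

$$H(X_i,X_j)=\langle\hat k_i^\circ,\hat k_j^\circ\rangle+O(\Pi_1),\qquad \langle F_i,F_j\rangle=\mathbb E[\hat k_i\hat k_jg^2]+O(\Pi_1),\qquad \langle\hat k_i,g\rangle=O(\Pi_1).$$

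*Proof.* We drop the index $i$. For integers $x,w\in[-2,2]$ we have $|4w-x|\ge\max(|x|,|w|)$. By (3), and because $\langle K_X,\Gamma\rangle\ge0$,

$$\|K_X\|,\ \|K_W\|\le\|F\|,\qquad \Lambda\ge\tfrac12\|F\|^2-\tfrac12\|\Gamma\|^2 . \tag{8}$$

In case (A), this proves the lemma with every $\hat X$ empty.

Assume (B). Then $\|\Gamma\|^2\le\|g\|^2+O(\Pi_0)\le18/N+O(\Pi_0)$. If $\|F\|^2\ge36/N$, then $\Lambda+M_1\Pi_0\ge9/N$. All errors are bounded by constants, so we may take this $\hat X$ empty.

Otherwise put $\theta=12/\sqrt N<1/1536$. Each class $A$ of $X$ has $\Pr(A)\Pr(A^c)\le\|K_X\|\le\theta/2$, so $A$ or $A^c$ has probability at most $\theta$. If there is a class $A$ with $\Pr(A^c)\le\theta$, put

$$x_1=\mathbf 1_{A^c}\otimes\mathbf 1_{A^c},\qquad x_2=k_X-\mathbf 1_A\otimes\mathbf 1_A .$$

If not, put $x_1=k_X$ and $x_2=0$. In both cases $x_2\le x_1$ are kernels of partial partitions. Their sum $x$ has $x^\circ=K_X$, and each row $x(\omega,\cdot)$ is supported on a set of probability at most $\theta$. Define $w$ from $W$ in the same way, and put $f=4w-x$, so that $f^\circ=F$.

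Let $\hat X$ consist of the intersections of the classes of $x_1$ with the cells. Call a pair of points *good* if $x=w=0$, or if $x=1$ and $f=g$. On good pairs, $x=\hat k$ and $f=\hat kg$. Let $\beta$ be the probability of a bad pair. Pointwise,

$$f(f-g)+x_2g\ge\mathbf 1\{\text{bad}\}. \tag{9}$$

To check this, recall that $g\in\{-1,0,3\}$.

- If $x=0$, then $f\in\{0,4,8\}$, and $f(f-g)\ge4$ unless $f=0$.
- If $x=1$, then $f\in\{-1,3,7\}$, and $f(f-g)\ge1$ unless $f=g$.
- If $x=2$, then $f\in\{-2,2,6\}$, and the left side is $4+3g$, $4-g$ or $36-5g$.

It remains to bound the effect of centering. For any variable respecting the grid, summing over classes $A$ and the subcells $z'$ of the cell containing $A$ gives

$$\|d_{\hat kg}\|^2\le\sum_{A,z'}\big(4\Pr(A\cap z')-\Pr(A)\big)^2=4\langle\hat k,g\rangle. \tag{10}$$

Here $\langle\hat k,g\rangle=\langle x_1,g\rangle$. The difference $f-\hat kg$ is at most $8$ in absolute value and is supported on bad pairs. Each row of the bad set has probability at most $2\theta$, so $\|d_{f-\hat kg}\|^2\le128\theta\beta$. Therefore

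$$3\|d_f\|^2\le24\langle x_1,g\rangle+\beta/2 . \tag{11}$$

We can write $g=\sum\xi\otimes\xi$, where $\xi=\mathbf 1_{z'}-\mathbf 1_{z''}$ runs over unordered pairs of distinct subcells in a common cell. Each $\xi$ has $(\mathbb E\xi)^2=O(\Pi_0)$. Since $x_1$ and $x_2$ are positive semidefinite, it follows that

$$\|d_g\|^2=O(\Pi_0),\qquad \langle x_1,g\rangle,\ \langle x_2,g\rangle\ge0,\qquad \langle x,g\rangle\le2\langle K_X,g^\circ\rangle+O(\Pi_0). \tag{12}$$

By Cauchy–Schwarz, $R(f,f-g)\le3\|d_f\|^2+\|d_g\|^2$. Combining this with (2), (9), (11) and (12) gives

$$\langle F,F-g^\circ\rangle\ge\beta/2-24\langle x,g\rangle-O(\Pi_0).$$

By (B) and the last bound in (12), for large $M_1$,

$$\Lambda+M_1\Pi_0\ge\beta/2+\langle x,g\rangle .$$

Thus every summand of $\Pi_1$ is nonnegative, and both $\beta$ and $\langle\hat k,g\rangle$ are $O(\Pi_1)$. We may therefore replace $x$ by $\hat k$ and $f$ by $\hat kg$ at an $L^1$ cost of $O(\Pi_1)$. Finally, $R(\hat k_ig,\hat k_jg)=O(\Pi_1)$ by (10), so (2) gives the formula for $\langle F_i,F_j\rangle$. ∎

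To remove the weight $g^2$ we use a quadratic penalty due to Rosenberg (1975). For $x,y,z\in\{0,1\}$,

$$xy-2xz-2yz+3z^2\ge|z-xy|, \tag{13}$$

and both sides vanish when $z=xy$.

**Lemma 3 (Uncentering).** *Any finite list of variables can be extended by auxiliary variables, with forms $\Pi_2\ge\Pi_0$ and $\mathsf G(X,Y)$ for $X,Y$ in the list, so that the following hold.*

*(a) For any choice of all the variables, there are $\hat X$ respecting the grid of Lemma 1 with*

$$H(X,Y)=\langle k_{\hat X}^\circ,k_{\hat Y}^\circ\rangle+O(\Pi_2),\qquad \mathsf G(X,Y)=\langle k_{\hat X},k_{\hat Y}\rangle+O(\Pi_2).$$

*(b) If every class of every listed variable lies in one of $N$ given equally likely cells, the auxiliary variables can be chosen so that $\Pi_2=0$ and $\mathsf G(X,Y)=\langle k_X,k_Y\rangle$.*

*Proof.* For each pair $X_i,X_j$ in the list add a variable $X_{ij}$, and apply Lemma 2 to the enlarged list. Put

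$$\Pi_2=M_2\Pi_1+\sum_{i,j}\Big(\langle F_i,F_j\rangle-2\langle F_i+F_j,F_{ij}\rangle+3\|F_{ij}\|^2\Big),\qquad \mathsf G(X_i,X_j)=\tfrac13\|F_{ij}\|^2 .$$

Within a cell, $g^2\ge1$. By Lemma 2 and (13), for large $M_2$,

$$\Pi_2\ge\Pi_1+\sum_{i,j}\|\hat k_{ij}-\hat k_i\hat k_j\|_1 .$$

Within a cell we also have $g^2=3+2g$, so $\|F_{ij}\|^2=3\,\mathbb E\hat k_{ij}+O(\Pi_1)$. This proves (a).

For (b), divide the cells by a uniform four-valued variable $B$ independent of the cells and the listed variables, and make the choices that gave (4). Let $X_{ij}$ consist of the intersections of classes of $X_i$ and $X_j$. Let each companion split the classes of its variable by $B$. Then $4k_W-k_X=k_Xg$ has degree zero, so $F=k_Xg$, $\Lambda=0$ and $\langle F_i,F_j\rangle=3\langle k_{X_i},k_{X_j}\rangle$. The claim follows from the equality case of (13). ∎

### 4.3 The problem is undecidable

The last lemma supplies integrality and multiplication. Write $d_X$ for the degree of $k_X$. It equals $\Pr(A)$ on a class $A$ and $0$ outside the classes. Let $y_X$ be its mean and $V_X$ its variance.

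**Lemma 4.** *Let $X,Y$ respect a grid whose cells have probability within $\eta$ of $1/N$.*

*(a) For any two partial partitions with kernels $k_+,k_-$,*

$$R(k_+)+R(k_-)+6R(k_+,k_-)+R(k_X-k_+-k_-)\ge V_X .$$

*(b) $\langle k_X,k_Y\rangle\ge Ny_Xy_Y-O(V_X+V_Y+\eta^2)$.*

*(c) If $y_X>0$, then $1/(Ny_X)$ is within $(2\sqrt{V_X}+\eta)/y_X^2$ of an integer.*

*Proof.* (a) The first three terms sum to

$$2\operatorname{Var}(d_++d_-)+8\,\mathbb E[d_+d_-]+(y_+-y_-)^2 .$$

The fourth is at least $2\operatorname{Var}(d_X-d_+-d_-)$. The two variance terms together are at least $V_X$, and the rest is nonnegative.

(b) Summing over cells $z$ and classes $A\in X$, $B\in Y$ inside $z$,

$$0\le\sum_{z,A,B}\big(\Pr(A\cap B)-N\Pr(A)\Pr(B)\big)^2=\langle k_X,k_Y\rangle-2N\,\mathbb E[d_Xd_Y]+N^2\sum_z\mathbb E[d_X\mathbf 1_z]\,\mathbb E[d_Y\mathbf 1_z].$$

We have $\mathbb E[d_Xd_Y]=y_Xy_Y+O(V_X+V_Y)$. The numbers $\mathbb E[d_X\mathbf 1_z]-y_X/N$ sum to zero and have absolute value at most $\sqrt{V_X}+\eta$, and likewise for $Y$. The last term is therefore $Ny_Xy_Y+O(V_X+V_Y+\eta^2)$.

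(c) Fix a cell $z$. Let $A_1,\dots,A_\nu$ be its classes of probability at least $y_X/2$, and let $z_0$ be the rest of the cell. On $z_0$ we have $|d_X-y_X|\ge y_X/2$. Hence

$$|\Pr(z)-\nu y_X|\le\sum_i|\Pr(A_i)-y_X|+\Pr(z_0)\le\frac2{y_X}\,\mathbb E|d_X-y_X|\le\frac{2\sqrt{V_X}}{y_X}.$$

Replace $\Pr(z)$ by $1/N$ and divide by $y_X\le1$. ∎

*Proof of Theorem 3.* Take $p$ from Theorem 1, of degree $d$. Let $\nu^*(a)$ be the least value of $\max_j\nu_j$ over its positive integer zeros with $\nu_1=a$, and put $\nu^*(a)=\infty$ if there are none. Write

$$q(t)=(t_1\cdots t_r)^{d+1}\,p(1/t_1,\dots,1/t_r)=\sum_\alpha c_\alpha\,\alpha(t),$$

a combination of nonconstant monomials $\alpha$. Put $E=r(d+1)+2$ and $\alpha_*=(t_1\cdots t_r)^E$.

*The variables.* For every nonconstant monomial $\alpha$ of degree at most $rE$, take a variable $X_\alpha$. If $\deg\alpha\ge2$, fix a factorization $\alpha=\alpha'\alpha''$ into nonconstant monomials and take two more variables $Y'_\alpha,Y''_\alpha$. Call all of these *main* variables, and give each main variable $X$ two further variables $X^+,X^-$.

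Apply Lemma 3 to this list. Extend $\mathsf R=\mathsf G-H$ bilinearly to formal combinations of variables, and write $\mathsf R(X)=\mathsf R(X,X)$. By (2),

$$\mathsf R(X,Y)=R(k_{\hat X},k_{\hat Y})+O(\Pi_2). \tag{14}$$

Put $t(X)=Ny_{\hat X}\in[0,N]$. From now on $t=(t_1,\dots,t_r)$ denotes the values of $t(X_\alpha)$ at the $r$ monomials of degree one.

*The forms.* With integers $M_3,M_4,M_5$ chosen large enough in turn, define

$$\begin{aligned}
\Pi_3={}&M_3\Pi_2+\sum_{X\text{ main}}\Big(\mathsf R(X^+)+\mathsf R(X^-)+6\mathsf R(X^+,X^-)+\mathsf R(X-X^+-X^-)\Big)\\
&+\sum_{\deg\alpha\ge2}\Big(\mathsf R(Y'_\alpha-X_{\alpha'})+\mathsf R(Y''_\alpha-X_{\alpha''})\Big)\\
&+\sum_{\deg\alpha\ge2}\Big(\mathsf G(Y'_\alpha,Y''_\alpha)-2\mathsf G(Y'_\alpha,X_\alpha)-2\mathsf G(Y''_\alpha,X_\alpha)+3\mathsf G(X_\alpha,X_\alpha)\Big),\\
\Pi_4={}&M_4\Pi_3+\sum_{\deg\alpha\ge2}\Big(\mathsf G(Y'_\alpha,Y''_\alpha)-N\,\mathsf R(Y'_\alpha,Y''_\alpha)\Big),\\
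\Pi_5={}&M_5a^2\Pi_4+\mathsf R\Big(\sum_\alpha c_\alpha X_\alpha\Big)+\mathsf R\big(aX_{t_1^2}-X_{t_1}\big).
\end{aligned}$$

Write $J_\alpha=N\langle k_{\hat Y'_\alpha},k_{\hat Y''_\alpha}\rangle$. Each summand of $\Pi_3$ is within $O(\Pi_2)$ of the same expression in the hatted variables. Those expressions are nonnegative, by Lemma 4(a), the bound $R(h)\ge(\mathbb Eh)^2$ and (13). Hence $\Pi_3\ge\Pi_2$, and for main $X$ the quantities

$$V_{\hat X},\qquad \big(t(Y'_\alpha)-t(X_{\alpha'})\big)^2,\qquad \big(t(Y''_\alpha)-t(X_{\alpha''})\big)^2,\qquad |t(X_\alpha)-J_\alpha|$$

are all $O(\Pi_3)$.

Put $\Delta_\alpha=J_\alpha-t(Y'_\alpha)t(Y''_\alpha)$. The summand of $\Pi_4$ equals $\Delta_\alpha/N+O(\Pi_3)$, and $\Delta_\alpha\ge-O(\Pi_3)$ by Lemma 4(b). Thus $\Pi_4\ge\Pi_3+\sum_\alpha|\Delta_\alpha|/N$. Since $\Pi_4$ is bounded, induction on the degree gives

$$t(X_\alpha)=\alpha(t)+O\big(\sqrt{\Pi_4}\big). \tag{15}$$

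In $\Pi_5$ the error from (14) is $O(a^2\Pi_2)$. So $\Pi_5\ge a^2\Pi_4$, and (15) and $R(h)\ge(\mathbb Eh)^2$ give

$$|q(t)|+|at_1^2-t_1|\le C\sqrt{\Pi_5}, \tag{16}$$

with $M_5$ and $C$ independent of $a$.

*An upper bound for all distributions.* Put $\delta=\sqrt{\Pi_5}$ and $\tau=\min(1,t_1,\dots,t_r)$. Suppose $\delta<c\tau^E$ for a small constant $c$. Lemma 4(c) gives integers $\nu_j$ with

$$|1/t_j-\nu_j|\le C\delta/\tau^2<1/N .$$

As $1/N\le1/t_j\le1/\tau$, we have $1\le\nu_j\le2/\tau$. By (16) and the mean value theorem,

$$|a-\nu_1|\le C\delta\tau^{-2}<1,\qquad |p(\nu)|\le C\delta\big(\tau^{-r(d+1)}+\tau^{-d-2}\big)<1 .$$

Both left sides are integers, so they vanish, and $\tau\le2/\nu^*(a)$.

In every case, then, $\tau^{2E}\le C(\Pi_5+1/\nu^*(a))$. By (14), $\mathsf R(X_{\alpha_*})=t(X_{\alpha_*})^2/N^2+O(\Pi_3)$. Using (15) and $\alpha_*(t)\le C\tau^E$, we obtain an integer $C_*$ with

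$$\mathsf R(X_{\alpha_*})\le C_*\big(\Pi_5+1/\nu^*(a)\big).$$

Our final form is

$$\mathsf v(a):=\mathsf R(X_{\alpha_*})-(C_*+1)\Pi_5\ \le\ \frac{C_*}{\nu^*(a)}-\Pi_0 . \tag{17}$$

Its weights are rational quadratic polynomials in $a$, and clearing denominators gives $v^{(0)},v^{(1)},v^{(2)}$. If $a\notin\mathcal S$, then (17) shows that (1) holds for every distribution.

*A distribution violating the null.* Let $p(\nu)=0$ with $\nu_1=a$. Let $Z$ be uniform on $N$ values, which define the cells. All the variables $U$ below are independent of one another and of $Z$.

- For $\alpha=t_j$, put $X_\alpha=(Z,U_j)$, with $U_j$ uniform on $\nu_j$ values.
- For $\deg\alpha\ge2$, let $U'_\alpha$ and $U''_\alpha$ be uniform on $\alpha'(\nu)$ and $\alpha''(\nu)$ values. Put $Y'_\alpha=(Z,U'_\alpha)$, $Y''_\alpha=(Z,U''_\alpha)$ and $X_\alpha=(Z,U'_\alpha,U''_\alpha)$.
- Let $X^+$ and $X^-$ consist of the classes of $X$ in the first and last $N/2$ cells.

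Choose the remaining variables by Lemma 3(b). Then $\Pi_2=0$ and (14) is exact with $\hat X=X$. Every main variable has constant degree, and $t(X_\alpha)=1/\alpha(\nu)$. Substitution shows that every summand of $\Pi_3$ and $\Pi_4$ vanishes. So do those of $\Pi_5$, since $q(t)=0$ and $at_1=1$. Hence

$$\mathsf v(a)=\big(N\alpha_*(\nu)\big)^{-2}>0 .$$

By Section 2, the form is also positive for some categorical variables. ∎

## 5 Consequences for testing

The largest amount by which a null hypothesis can fail is computable to any accuracy.

**Proposition 1.** *The supremum of the left side of (1) exceeds its maximum over variables on a uniform $m$-point space by at most $12\sum_{i,j}|v_{ij}|/m$.*

*Proof.* Apply (3) to the empirical distribution of $m$ independent observations. The integrand lies in $[-1,1]$, and four random indices fail to be distinct with probability at most $6/m$. Each empirical HSIC therefore has bias at most $12/m$, and some sample does at least as well as the expectation. ∎

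The undecidability thus comes from hypotheses that fail only by extremely small margins. Small margins alone need not make testing hard, but here they do.

**Theorem 4.** *Let $v(a)$ be the weights constructed above for an undecidable $\mathcal S$, and let $m(\cdot)$ be any computable function into the positive integers. There is an $a$ for which (1) can fail, yet every test on $m(a)$ observations that has level $\alpha$ over all categorical null distributions has power at most $\alpha+1/m(a)$ against every alternative.*

*Proof.* Some $a\in\mathcal S$ has $\nu^*(a)\ge16C_*m(a)^8$, since otherwise a bounded search would decide $\mathcal S$. Put $m=m(a)$ and $\varepsilon=m^{-2}$.

Given any distribution $P$, let $Q=(1-\varepsilon)P+\varepsilon P'$. Here $P'$ is uniform on two outcomes $u,o$ that differ only in the variable $S_1$. On the rectangle $(u,o,u,o)$ we have $\square k_{S_1}-2\square k_{T_1}=2$. By (3), under $Q$,

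$$\Pi_0\ge(\varepsilon/2)^4\ge C_*/\nu^*(a).$$

So $Q$ satisfies the null, by (17). The total variation distance between $P^m$ and $Q^m$ is at most $m\varepsilon=1/m$. ∎

## 6 Conclusions

We have asked when the null hypothesis of the generalized test of relative dependence can be false. For two categorical variables, five inequalities settle the matter. For a fixed larger number no algorithm does, even for weights on a single parabola, and the sample size needed to detect a false null has no computable bound.

The construction uses billions of variables, and we have not tried to reduce that number. The smallest $n$ for which Problem 1 is undecidable remains open. So does the corresponding problem for real-valued variables with a Gaussian kernel, where the integrality of $\square k$ is not available.
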